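\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BZ}{\mathcal{B}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{On the Size of Optimal Reduced Bases for Band Structure Computations:\\[6pt]
$n$-Width Bounds Uniform in the Number of Bands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the least dimension $n$ of a space that approximates all Bloch modes in the first $J$ bands of a $d$-dimensional periodic medium to accuracy $e^{-\ell}$ in $L^2$ of the unit cell. The modes are those of the undiscretized problem with Bloch boundary conditions. Srivastava bounded the corresponding Kolmogorov width $d_n$ by $Ce^{-\beta(n-J)^{1/d}}$, assuming a gap above band $J$. For scalar composites of finitely many homogeneous isotropic phases with Lipschitz interfaces, we prove with no gap assumption that $n-J$ is at most a constant times $J^{1-1/d}\ell\log(eJ^{1/d}/\ell)$ when $1+\log J\le\ell\le J^{1/d}$, and a constant times $(\ell/\log(e\ell/J^{1/d}))^d$ when $\ell\ge J^{1/d}$. The homogeneous medium attains both orders once $\ell\ge C\log 2J$. For uniformly elliptic scalar or elastic media with bounded measurable coefficients, the second bound persists. The first then holds with one more logarithm, and with the leading term $J$ replaced by a count of Dirichlet eigenvalues. Finally, for almost every member of certain one-parameter families of $C^2$ media of constant wave speed, and every fixed $J$, we obtain the exact rate $-\log d_n\sim d^{-1}(d!\,n)^{1/d}\log n$.
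\end{abstract}

\medskip
\noindent\textbf{Keywords:} Kolmogorov $n$-width, Bloch modes, reduced basis, band crossings, component mode synthesis

\section{Introduction}

The band structure of a periodic medium lists the frequencies at which waves can travel through it. To compute it one solves an eigenvalue problem on the unit cell for each wave vector $\kk$ in the Brillouin zone. The work is large when the zone is finely sampled or many bands are wanted.

Reduced-order methods save work by using one small space for all $\kk$. \textit{One family} builds this space from Bloch modes at a few wave vectors, as in the methods of Shirley~\cite{Shirley} and Hussein~\cite{Hussein}. \textit{Another family}, represented by the Bloch mode synthesis of Krattiger and Hussein~\cite{KH}, starts from the modes of the clamped cell and adds functions that account for the motion of its boundary.

Srivastava~\cite{S} proposed to measure such methods against the Kolmogorov width of the set $\calM_J$ of modes in the first $J$ bands. The main theorem of~\cite{S} assumes that bands $J$ and $J+1$ are separated by a gap $\delta_J^*>0$ and concludes that
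\begin{equation}\label{eq:old}
d_n(\calM_J)\le Ce^{-\beta(n-J)^{1/d}}.
\end{equation}
The rate $\beta$ comes from a holomorphy radius proportional to the gap, and the dependence of the constants on $J$ is not determined. This leaves the question: \emph{how many vectors beyond the unavoidable $J$ are needed, as a function of both $J$ and the accuracy, whether or not there is a gap?}

Write the accuracy as $e^{-\ell}$ and put
\begin{equation}\label{eq:Phi}
\omega=J^{1/d},\qquad
\Phi(J,\ell)=\begin{cases}
\omega^{d-1}\,\ell\,\log(e\omega/\ell),&\ell\le\omega,\\[2pt]
\bigl(\ell/\log(e\ell/\omega)\bigr)^d,&\ell\ge\omega.
\end{cases}
\end{equation}
We work with the undiscretized problem in $L^2$. Our main result, Theorem~\ref{thm:composite}, is that $J+C\Phi(J,\ell)$ vectors suffice for every scalar piecewise homogeneous isotropic composite with Lipschitz interfaces, for all $J$ and all $\ell\ge1+\log J$. The homogeneous medium needs $J+c\Phi(J,\ell)$ vectors when $\ell\ge C\log 2J$, so in that range the order cannot be improved for this class.

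Theorems~\ref{thm:tail} and~\ref{thm:general} treat all uniformly elliptic scalar and elastic media. They give \eqref{eq:old} for every $\beta$, with $C$ depending on $\beta$ and $J$, without a gap. They also show that a gap, when present, affects the rate near $n=J$ only through its logarithm. Theorem~\ref{thm:exact} finds the exact constant in the decay for fixed $J$. It applies to almost every member of one-parameter families of constant-speed media and of Schr\"odinger operators.

Several lines of earlier work are close to ours. In a homogeneous medium the modes are plane waves, and the problem is a relative of time--frequency limiting. Logarithmically enhanced transition regions go back to Landau and Widom~\cite{LW}, and Kulikov and Dam Larsen~\cite{KL} recently proved sharp uniform bounds in all dimensions when one of the two sets is a finite union of boxes. The form of $\Phi$ and our homogeneous lower bound are of the kind found there. What is new is the upper bound for heterogeneous media.

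For rough coefficients, widths of local solution spaces were studied by Babu\v ska and Lipton~\cite{BL}. The sharp exponent was obtained by Hauck, Ma and Peterseim~\cite{HMP} and in a manuscript of Jin cited by them, using the Gram determinant argument of Li and Wang~\cite{LiW}. Section~\ref{sec:tail} is a Gaussian-weight variant of that argument. Hannukainen, Malinen and Ojalammi~\cite{HMO1,HMO2} combine low eigenmodes with interpolation of the resolvent, as we do in Section~\ref{sec:interp}. Logarithmic dependence on a gap is familiar from matrices of low displacement rank~\cite{BT}. Section~\ref{sec:layer} uses the conjugation of Combes and Thomas~\cite{CT} and the classical method of perturbation determinants~\cite{GK}.

The rest of this section fixes the setting. Section~2 relates widths to volumes. Section~3 proves the bounds for general media, Section~4 the sharp law for composites, and Section~5 the exact rate. An eigenvalue count is deferred to the Appendix.

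\subsection{Problem formulation}

After a linear change of variables the lattice is $\Z^d$, the cell is $\Omega=(0,1)^d$, and the Brillouin zone is $\BZ=[-\pi,\pi]^d$. Fields take values in $\C^q$. The stiffness $A(x)$ is a Hermitian map on $\C^{q\times d}$ and the density $\rho(x)$ is a scalar. Both are periodic and measurable. Set
\[
a(u,v)=\int\langle A\nabla u,\nabla v\rangle,\qquad
\|u\|^2=\int\rho|u|^2,\qquad
L=-\rho^{-1}\nabla\cdot A\nabla .
\]
We assume that for some $\kappa\ge1$,
\begin{equation}\label{eq:ell}
0\le A\le\kappa,\qquad \kappa^{-1}\le\rho\le\kappa,\qquad
a(u,u)\ge\kappa^{-1}\int|\nabla u|^2\quad\text{on }H^1(\R^d;\C^q).
\end{equation}
This covers scalar waves and, by Korn's inequality, linear elasticity. It does not cover the three-dimensional Maxwell system. All $L^2$ spaces carry the weight $\rho$. Through Section~3, the positive constants $c,C$ depend only on $d,q,\kappa$.

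For a real locally Lipschitz weight $\phi$, the product rule gives
\begin{equation}\label{eq:weight}
\re a(e^{\phi}v,e^{-\phi}v)
=a(v,v)-\int\langle A(v\otimes\nabla\phi),v\otimes\nabla\phi\rangle
\ge a(v,v)-\kappa^2\bigl\||\nabla\phi|\,v\bigr\|^2 .
\end{equation}

\subsection{Solution manifold and clamped modes}

A \emph{Bloch mode} is a nonzero weak solution of $L\psi=\lambda\psi$ on $\R^d$ such that $\psi(x+\gamma)=e^{\ii\kk\cdot\gamma}\psi(x)$ for all $\gamma\in\Z^d$. Let $\lambda_1(\kk)\le\lambda_2(\kk)\le\cdots$ be the eigenvalues at $\kk$. The solution manifold is
\[
\calM_J=\bigl\{\psi|_\Omega:\ \psi\text{ is a Bloch mode at some }\kk\in\BZ,\ \lambda\le\lambda_J(\kk),\ \|\psi\|_{L^2(\Omega)}=1\bigr\}.
\]
It contains every eigenvector at every crossing. Including all unit vectors in the span of the first $J$ modes at each $\kk$ would multiply errors by at most $\sqrt J$.

As in the matrix formulation of~\cite{S}, the wave vector enters through the boundary conditions. Thus we approximate $\psi$ itself, not its periodic part. We use the differential operator because the widths of a fixed matrix problem vanish for large $n$. Section~\ref{sec:interp} records what our method gives for matrices.

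For open $G\subset\Omega$ let $L_G$ be the operator $L$ with Dirichlet conditions on $\partial G$, and let $N_G(E)$ count its eigenvalues in $[0,E]$. Write $N=N_\Omega$, and let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $L_\Omega$. Functions in $H_0^1(\Omega)$ satisfy every Bloch condition. The min--max principle and comparison with the Laplacian therefore give
\begin{equation}\label{eq:nu}
\Lambda_J:=\sup_{\kk\in\BZ}\lambda_J(\kk)\le\nu_J,\qquad c\omega^2\le\nu_J\le C\omega^2 .
\end{equation}

\section{Kolmogorov $n$-Widths and Volumes}

\begin{definition}[Width and basis size]
For a bounded set $\calM$ in a Hilbert space $V$, let
\[
d_n(\calM,V)=\inf_{\dim V_n\le n}\ \sup_{\psi\in\calM}\dist(\psi,V_n).
\]
We omit $V$ when it is $L^2(\Omega)$. The \emph{optimal basis size} is
\[
n_J(\ell)=\min\{n:\ d_n(\calM_J)\le e^{-\ell}\}.
\]
\end{definition}

The volume $\|\psi_1\wedge\dots\wedge\psi_n\|$ is the square root of the Gram determinant. Let $D_n$ be its supremum over $\psi_i\in\calM$. Choosing the last vector as far as possible from the span of the others gives $D_n\ge d_{n-1}D_{n-1}$.

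Conversely, suppose that $V_{n-1}$ approximates $\calM$ with error $\varepsilon$. Given $\psi_1,\dots,\psi_n\in\calM$, some nontrivial combination $\sum\gamma_i\psi_i$ is orthogonal to $V_{n-1}$, and hence
\[
\Bigl\|\sum\gamma_i\psi_i\Bigr\|\le\varepsilon\sum|\gamma_i|.
\]
The vector with the largest $|\gamma_i|$ is then within $n\varepsilon$ of the span of the others, so $D_n\le n\,d_{n-1}D_{n-1}$. This proves the following standard facts.

\begin{proposition}[Widths and volumes]\label{prop:vol}
We have $\prod_{j=0}^{n-1}d_j\le D_n\le n!\prod_{j=0}^{n-1}d_j$. If $\psi_1,\dots,\psi_n\in\calM$ satisfy $\|\sum\gamma_i\psi_i\|\ge\varsigma|\gamma|$ for all $\gamma\in\C^n$, then $d_{n-1}\ge\varsigma/\sqrt n$.
\end{proposition}

In particular, $n_J(\ell)\ge J$ for every medium as soon as $\ell>\frac12\log J$.

\section{$n$-Width Analysis for General Media}

\subsection{Decay for large basis sizes}\label{sec:tail}

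We estimate volumes on a nonempty open set $S\subset\Omega$, since both the whole cell and a boundary layer will be needed. Suppose that $S$ is covered by $\mathcal N$ cubes of side $R$. Let $m\ge\max(1,\omega R)$ and $n\ge C\mathcal Nm^d$.

\paragraph{A trace identity.}
Take $\psi_1,\dots,\psi_n\in\calM_J$, linearly independent on $S$, and regard them as Bloch modes on $\R^d$. Put $r=\dist(\cdot,S)$ and $\phi=sr^2/2$ with $s>0$. Let $G(s)$ be the Gram matrix of the functions $e^{-\phi}\psi_i$ in $L^2(\R^d)$. It dominates the Gram matrix $G_S$ of the $\psi_i$ in $L^2(S)$. If $v_i=e^{-\phi}e_i$ is an orthonormal basis of the span of the $e^{-\phi}\psi_i$, then
\[
X(s):=-\frac{\mathrm d}{\mathrm ds}\log\det G(s)=\sum_i\|rv_i\|^2 .
\]
The span of the $\psi_i$ is invariant under $L$, and a trace can be computed in any inner product. So $\sum_ia(e_i,e^{-2\phi}e_i)$ is the sum of the eigenvalues of the $\psi_i$. By \eqref{eq:weight},
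\begin{equation}\label{eq:trace}
\sum_ia(v_i,v_i)\le n\Lambda_J+\kappa^2s^2X(s).
\end{equation}

\paragraph{An uncertainty bound.}
Let $s\le m/R^2$. The set $\{r\le\sqrt{m/s}\}$ is covered by at most $(5m)^d\mathcal N$ cubes of a grid of side $(ms)^{-1/2}$. Suppose that $v$ has mean zero on each of them. Poincar\'e's inequality on these cubes, and the bound $s^2r^2\ge ms$ elsewhere, give
\[
a(v,v)+s^2\|rv\|^2\ge c\,ms\|v\|^2 .
\]
There are at most $n/2$ such linear conditions, so we may choose at least half of the $v_i$ to satisfy them. Together with \eqref{eq:trace} and \eqref{eq:nu}, this yields
\[
X(s)\ge c\,nm/s-Cn\omega^2/s^2 .
\]
Integrate from $s_0=\omega^2/m$ to $m/R^2$ to get
\[
\log\det G_S\le\log\det G(s_0)-2c\,nm\log\frac m{\omega R}+Cnm .
\]
Each $|\psi_i|$ is periodic, so the diagonal entries of $G(s_0)$ are at most $C(1+s_0^{-1/2})^d\le e^{Cm}$. Hadamard's inequality gives $\det G(s_0)\le e^{Cnm}$. Since $d_n\le D_n^{1/n}$, we obtain the following.

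\begin{proposition}[Width on a subset]\label{prop:subset}
Let $S\subset\Omega$ be open and covered by $\mathcal N$ cubes of side $R$. If $m\ge\max(1,\omega R)$ and $n\ge C\mathcal Nm^d$, then
\[
d_n(\calM_J,L^2(S))\le(C\omega R/m)^{cm}.
\]
\end{proposition}

Taking $S=\Omega$, $R=1$ and $m=(n/C)^{1/d}$ gives the first assertion below. For the second, let $\ell\ge\omega$ and $n\ge K\Phi(J,\ell)$ with $K$ large. Then $n\ge KJ$ and $\log(n/J)\ge\frac12\log(e\ell/\omega)$, so $n^{1/d}\log(n/J)\ge K^{1/d}\ell/2$.

\begin{theorem}[Large basis sizes]\label{thm:tail}
Assume \eqref{eq:ell}. For all $J\ge1$,
\[
d_n(\calM_J)\le\exp\bigl(-c\,n^{1/d}\log(n/J)\bigr)\qquad(n\ge C_0J),
\]
and $n_J(\ell)\le C\Phi(J,\ell)$ for $\ell\ge\omega$. The constants depend only on $d,q,\kappa$.
\end{theorem}

This removes the gap hypothesis from \eqref{eq:old}, but it says nothing for $J\le n\le C_0J$. The next three subsections treat that range.

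\subsection{Interpolation in frequency}\label{sec:interp}

Fix $\delta>0$ and an integer $p\ge1$, and put $E=\Lambda_J+\delta$. For integers $0\le i\le\log_2(E/\delta)$ define
\[
y_i=2^{i-1}\delta,\qquad E_i=E-3y_i,\qquad w_i(z)=(z-E_i)^p-\ii\,y_i^p .
\]
The windows $[E_i-y_i,E_i+y_i]$ cover $[0,\Lambda_J]$. Let $z_{i1},\dots,z_{ip}$ be the zeros of $w_i$. The arguments of $z_{ij}-E_i$ are odd multiples of $\pi/2p$. Hence
\begin{equation}\label{eq:nodes}
|z_{ij}|\le2E,\qquad |\im z_{ij}|\ge y_i/p,\qquad
|w_i(x)|\ge\max(y_i,|x-E_i|)^p\quad(x\in\R).
\end{equation}
For $\lambda$ in the $i$-th window, partial fractions give
\[
1-\sum_{j=1}^p\gamma_j\frac{x-\lambda}{x-z_{ij}}=\frac{w_i(\lambda)}{w_i(x)},
\qquad
\gamma_j=\frac{w_i(\lambda)}{(\lambda-z_{ij})\,w_i'(z_{ij})}.
\]
Here $|w_i(\lambda)|\le\sqrt2\,y_i^p$ and $|w_i'(z_{ij})|=py_i^{p-1}$. Thus $|\gamma_j|\le\sqrt2$, and $|w_i(\lambda)/w_i(x)|\le\sqrt2\,3^{-p}$ for $x\ge E$. The spectral theorem turns this into an operator statement.

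\begin{proposition}[Fixed interpolation frequencies]\label{prop:interp}
Let $H\ge0$ be self-adjoint, let $u$ lie in its form domain with $\|u\|\le1$, and let $\lambda\in[0,\Lambda_J]$. Put $g=(H-\lambda)u$. For some $i$ and some $|\gamma_j|\le\sqrt2$, the vector
\[
u-\sum_{j=1}^p\gamma_j(H-z_{ij})^{-1}g
\]
is within $\sqrt2\,3^{-p}$ of the spectral subspace of $H$ for $[0,E]$.
\end{proposition}

\paragraph{Matrix models.}
Consider a discretized cell with stiffness matrix $K_{\rm g}\ge0$, mass matrix $M_{\rm g}>0$ and $n_\partial$ boundary degrees of freedom. Use the mass inner product, let $L=M_{\rm g}^{-1}K_{\rm g}$, and let $\Pi$ project orthogonally onto the vectors that vanish on the boundary. For a Bloch mode $\psi$, take $H=\Pi L\Pi$ on the range of $\Pi$, and $u=\Pi\psi$. Both $\psi-u$ and $g=-\Pi L(\psi-u)$ lie in fixed spaces of dimension at most $n_\partial$. So $d_n\le\sqrt2\,3^{-p}$ as soon as
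\[
n\ge N(E)+n_\partial+n_\partial\,p\,\bigl(1+\log_2(E/\delta)\bigr).
\]
For $d\ge2$ the number $n_\partial$ diverges under mesh refinement. We now replace it by a quantity tied to the frequency.

\subsection{Transmission through a boundary layer}\label{sec:layer}

Let $b(x)=\dist(x,\partial\Omega)$, let $1/\omega\le t\le1/16$, and put $Y=\{x\in\Omega:b(x)<7t\}$. We use three piecewise linear functions of $b$, each constant outside the stated interval:
\begin{itemize}
\item $\chi$ rises from $0$ to $1$ on $[0,t]$;
\item $\zeta$ rises from $0$ to $1$ on $[3t,4t]$;
\item $\xi$ falls from $1$ to $0$ on $[6t,7t]$.
\end{itemize}
We also use the weight $\phi=\omega\dist(b,[0,t]\cup[6t,7t])$. All four gradients are bounded by $\omega$.

Fix $\mu=C_1\omega^2$ with $C_1$ so large that
\[
\kappa^2\omega^2\le\mu/32,\qquad \nu_J+\omega^2\le\mu/32 .
\]
Give $H_0^1$ the norm $\|u\|_1^2=a(u,u)+\mu\|u\|^2$, and $H^{-1}$ the dual norm $\|\cdot\|_{-1}$. Let $P$ be the spectral projection of $L_Y$ for $[0,\mu]$. Poincar\'e's inequality on a grid of side $c/\omega$ shows that its rank satisfies $M\le C\omega^dt$. For nonreal $z$ with $|z|\le\mu/16$ put
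\[
U(z)=\sum_{\nu\le\mu}\log\frac{2\mu}{|z-\nu|},
\]
where $\nu$ runs over the eigenvalues of $L_Y$, with multiplicity. Every term is positive.

\paragraph{Reduction to a matrix.}
Let $L_\phi=e^\phi L_Ye^{-\phi}$, acting from $H_0^1(Y)$ to $H^{-1}(Y)$, and let $B(z)=L_\phi+\mu P-z$. The spectral theorem gives $a(u,u)+\mu\|Pu\|^2\ge\frac12\|u\|_1^2$. By \eqref{eq:weight},
\[
\re\langle B(z)u,u\rangle\ge\tfrac14\|u\|_1^2\qquad(|z|\le\mu/8).
\]
On this disc, $B(z)^{-1}:H^{-1}\to H_0^1$ is therefore holomorphic with norm at most $4$. The $M\times M$ matrix $T(z)=I-\mu PB(z)^{-1}P$, acting on the range of $P$, has norm at most $5$. Off the spectrum of $L_Y$, the resolvent identity gives
\begin{align}
T(z)^{-1}&=I+\mu Pe^\phi(L_Y-z)^{-1}e^{-\phi}P,\label{eq:Tinv}\\
(L_\phi-z)^{-1}&=B^{-1}+\mu B^{-1}PT^{-1}PB^{-1}.\label{eq:wood}
\end{align}

\paragraph{Counting small singular values.}
The function $F=5^{-M}\det T$ is holomorphic and bounded by $1$ in $|z|<\mu/8$. By \eqref{eq:Tinv}, it can vanish only at eigenvalues of $L_Y$. At such a point $T^{-1}$ has at most a simple pole, and the rank of the residue is at most the multiplicity of the eigenvalue. Hence the order of the zero of $F$ is at most that multiplicity.

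At $z_0=-\mu/16$, inequality \eqref{eq:weight} gives $\re\langle(L_\phi-z_0)u,u\rangle\ge(\mu/32)\|u\|^2$. So $\|T(z_0)^{-1}\|\le33$ and $|F(z_0)|\ge165^{-M}$.

Let $F_0$ be $F$ divided by the finite Blaschke product of its zeros in the disc. Then $-\log|F_0|$ is harmonic and nonnegative, and it is at most $CM$ at $z_0$. By Harnack's inequality it is at most $CM$ on $|z|\le\mu/16$. The Blaschke factor at $\nu$ has modulus at least $|z-\nu|/2\mu$. In terms of the singular values $\sigma_j$ of $T(z)$, we conclude that
\[
\sum_{j=1}^M\log(5/\sigma_j)=-\log|F(z)|\le CM+U(z).
\]
All terms on the left are nonnegative. So at most $(CM+U(z))/(\omega t)$ of the $\sigma_j$ are smaller than $e^{-\omega t}$. By \eqref{eq:wood},
\begin{equation}\label{eq:split}
(L_\phi-z)^{-1}=R_1+R_2,\qquad
\operatorname{rank}R_1\le\frac{CM+U(z)}{\omega t},\qquad
\|R_2\|_{H^{-1}\to H_0^1}\le Ce^{\omega t}.
\end{equation}

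\paragraph{From the layer to the interior.}
Call $g\in H^{-1}(\Omega)$ a \emph{boundary source} if $\langle g,\varphi\rangle$ depends only on the restriction of $\varphi$ to $\{b<t\}$. For such $g$ put $v=(L_\Omega-z)^{-1}g$, and let $\Gamma=\mu/|\im z|$. By the spectral theorem, $(L_\Omega-z)^{-1}:H^{-1}\to H_0^1$ has norm at most $2\Gamma$.

Define the commutator $\mathcal C_\xi$ by $\langle\mathcal C_\xi v,\varphi\rangle=a(\xi v,\varphi)-a(v,\xi\varphi)$, and define $\mathcal C_\zeta$ likewise. Each is an integral over the set where the cutoff is not constant, and each has norm at most $C$ from $H_0^1$ to $H^{-1}$. In $Y$ we have
\[
(L_Y-z)(\xi v)=f,\qquad f=g+\mathcal C_\xi v,\qquad \|f\|_{-1}\le C\Gamma\|g\|_{-1}.
\]
The weight $\phi$ vanishes where $f$ acts, so $e^\phi f=f$ and $e^\phi\xi v=(L_\phi-z)^{-1}f$. Also $\zeta g=0$, and $\xi=1$ where $\nabla\zeta\ne0$. Therefore
\[
\zeta v=(L_\Omega-z)^{-1}\mathcal C_\zeta v
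=(L_\Omega-z)^{-1}\mathcal C_\zeta e^{-\phi}(R_1+R_2)f .
\]
Since $\phi\ge2\omega t$ where $\nabla\zeta\ne0$, the operator $\mathcal C_\zeta e^{-\phi}$ has norm at most $Ce^{-2\omega t}$. Let $W_z$ be the range of $(L_\Omega-z)^{-1}\mathcal C_\zeta e^{-\phi}R_1$. Then \eqref{eq:split} gives the following.

\begin{proposition}[Response to boundary sources]\label{prop:layer}
For nonreal $z$ with $|z|\le\mu/16$ there is a space $W_z\subset L^2(\Omega)$ of dimension at most $(C\omega^dt+U(z))/(\omega t)$ such that every boundary source $g$ satisfies
\[
\dist_{L^2}\bigl(\zeta(L_\Omega-z)^{-1}g,\,W_z\bigr)\le C\,\Gamma^2e^{-\omega t}\,\omega^{-1}\|g\|_{-1}.
\]
\end{proposition}

\subsection{Multi-band bound near $n=J$}\label{sec:multi}

Let $0<\eta\le\frac12$ and $\log(1/\eta)\le\ell\le\omega$. With a large constant $K$, choose
\begin{equation}\label{eq:choice}
\delta=\eta\omega^2,\qquad p=\lceil K\ell\rceil,\qquad \omega t=K\ell\log(1/\eta).
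\end{equation}
Then $\omega t\ge1$. If $t>1/16$, Theorem~\ref{thm:tail} already gives
\begin{equation}\label{eq:thick}
n_J(\ell)\le n_J(\omega)\le C\omega^d\le C\omega^{d-1}\ell\log(1/\eta).
\end{equation}
We therefore assume $t\le1/16$.

\paragraph{The reduced space.}
The layer $Y$ is covered by $Ct^{1-d}$ cubes of side $t$. Apply Proposition~\ref{prop:subset} with $m$ a large multiple of $\omega t$. It gives a space $V_Y$ of dimension at most $C\omega^dt$ that approximates $\calM_J$ in $L^2(Y)$ within $e^{-c\omega t}$. Let $V_E$ be the spectral subspace of $L_\Omega$ for $[0,E]$. By \eqref{eq:nodes}, every node $z_{ij}$ is admissible in Proposition~\ref{prop:layer}, with $\Gamma\le Cp/\eta\le Cpe^\ell$. We take
\begin{equation}\label{eq:space}
V=\zeta V_E+(1-\zeta)V_Y+\sum_{i,j}W_{z_{ij}} .
\end{equation}

\paragraph{Its accuracy.}
Let $\psi\in\calM_J$ have eigenvalue $\lambda$. Put $u=\chi\psi\in H_0^1(\Omega)$ and $g=(L_\Omega-\lambda)u$. Since $L\psi=\lambda\psi$ and $u=\psi$ outside $\{b<t\}$, the functional $g$ is a boundary source. The energy of $\psi$ on $\Omega$ equals $\lambda$, so $\|g\|_{-1}\le\|u\|_1\le C\omega$. Write $\psi=\zeta u+(1-\zeta)\psi$ and apply Propositions~\ref{prop:interp} and~\ref{prop:layer} to the first term. This gives
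\[
\dist(\psi,V)\le\sqrt2\,3^{-p}+Cp^3e^{2\ell-\omega t}+e^{-c\omega t}.
\]
Because $\ell\ge\log(1/\eta)\ge\log2$, the right side is at most $e^{-\ell}$ when $K$ is large.

\paragraph{Its dimension.}
By the last inequality in \eqref{eq:nodes},
\begin{equation}\label{eq:Ui}
\sum_{j=1}^pU(z_{ij})=\sum_{\nu\le\mu}\log\frac{(2\mu)^p}{|w_i(\nu)|}\le p\,U_i,
\qquad
U_i:=\sum_{\nu\le\mu}\log\frac{2\mu}{\max(y_i,|\nu-E_i|)} .
\end{equation}
There are at most $C\log(1/\eta)$ windows. Adding the dimensions in \eqref{eq:space} gives
\begin{equation}\label{eq:master}
n_J(\ell)\le N(\Lambda_J+\eta\omega^2)
+C\omega^{d-1}\ell\log(1/\eta)\Bigl(1+\max_i\frac{U_i}{\omega^dt}\Bigr).
\end{equation}
In every medium, $U_i\le M\log(2\mu/y_i)\le C\omega^dt\log(1/\eta)$. This proves part (i) of the theorem below.

\paragraph{The role of a gap.}
Suppose that $\delta_J^*=\inf_\kk(\lambda_{J+1}(\kk)-\lambda_J(\kk))>0$. Then $\nu_{J+1}\ge\Lambda_{J+1}\ge\Lambda_J+\delta_J^*$. So $N(\Lambda_J+\eta\omega^2)\le J$ whenever $\eta\omega^2<\delta_J^*$. Given $J\le n\le C_0J$, put
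\[
\ell=\frac{c\,(n-J)}{\omega^{d-1}\log^2(1/\eta)}
\]
with $c$ small, so that $\ell\le\omega$. If $\ell\ge\log(1/\eta)$, part (i) gives $d_n\le e^{-\ell}$. Otherwise $d_n\le1\le\eta^{-1}e^{-\ell}$. This proves part (ii).

\begin{theorem}[Multi-band bound for general media]\label{thm:general}
Assume \eqref{eq:ell}. The following hold for all $J\ge1$, with constants depending only on $d,q,\kappa$.
\begin{enumerate}
\item[(i)] If $0<\eta\le\frac12$ and $\log(1/\eta)\le\ell\le J^{1/d}$, then
\[
n_J(\ell)\le N(\Lambda_J+\eta J^{2/d})+CJ^{1-1/d}\,\ell\,\log^2(1/\eta).
\]
\item[(ii)] If $\delta_J^*>0$ and $\eta=\frac12\min(1,\delta_J^*J^{-2/d})$, then
\[
d_n(\calM_J)\le\frac1\eta\exp\Bigl(-\frac{c\,(n-J)}{J^{1-1/d}\log^2(1/\eta)}\Bigr)
\qquad(J\le n\le C_0J).
\]
\end{enumerate}
\end{theorem}

Part (ii) has the gap hypothesis of \eqref{eq:old}. Its exponent is linear in $n-J$, and the required basis size grows only polylogarithmically as the gap closes. Beyond $n=C_0J$, Theorem~\ref{thm:tail} takes over and the gap plays no role.

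\section{The Sharp Law for Composites}

By a \emph{composite} we mean a scalar medium satisfying \eqref{eq:ell} with $A=\alpha(x)I$, where $\alpha$ and $\rho$ take finitely many values and are locally constant on $\Omega\setminus\Sigma$. The interface $\Sigma$ is a finite union of compact Lipschitz hypersurfaces, or a finite set if $d=1$. Constants may now depend on the composite, but not on $J$ or $\ell$.

\subsection{Removing the second logarithm}

Courant's bracketing argument, given in the Appendix, shows that for $G=\Omega$ and $G=Y$,
\begin{equation}\label{eq:courant}
|N_G(x)-\mathcal W_G\,x^{d/2}|\le C\omega^{d-1}\log2\omega\qquad(0\le x\le\mu).
\end{equation}
Here $\mathcal W_G=(2\pi)^{-d}|B_1|\int_G(\rho/\alpha)^{d/2}$, and $|B_1|$ is the volume of the unit ball.

Let $1+\log J\le\ell\le\omega$ and take $\eta=\ell/2\omega$. Then $\log(1/\eta)\le\log2\omega\le\ell$, so Section~\ref{sec:multi} applies. We have $N(x)<J$ for $x<\nu_J$, so \eqref{eq:nu} and \eqref{eq:courant} give
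\[
N(\Lambda_J+\eta\omega^2)\le N(\nu_J+\eta\omega^2)
\le J+C\eta\omega^d+C\omega^{d-1}\log2\omega
\le J+C\omega^{d-1}\ell .
\]
Since $\mathcal W_Y\le Ct$, the number of eigenvalues $\nu\le\mu$ of $L_Y$ with $|\nu-E_i|\le s$ is at most $C\omega^{d-1}(t\sqrt s+\log2\omega)$. The sum $U_i$ in \eqref{eq:Ui} is the integral of this number against $\mathrm ds/s$ over $[y_i,2\mu]$. Hence, by \eqref{eq:choice},
\[
U_i\le C\omega^dt+C\omega^{d-1}\log(2\omega)\log(1/\eta)\le C\omega^dt .
\]
Now \eqref{eq:master}, or \eqref{eq:thick} if $t>1/16$, gives $n_J(\ell)\le J+C\Phi(J,\ell)$. The range $\ell\ge\omega$ is covered by Theorem~\ref{thm:tail}.

\subsection{Lower bound for the homogeneous medium}

Let $q=1$, $A=I$ and $\rho=1$, and write $e_\sigma(x)=e^{2\pi\ii\sigma\cdot x}$. The set $\sigma+\Z^d$ has at most $|B_1|(|\sigma|+\sqrt d/2)^d$ points of length at most $|\sigma|$. Also, $e_\sigma$ lies in the first band when $|\sigma|\le\frac12$. Hence $e_\sigma\in\calM_J$ whenever
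\[
|\sigma|\le r_J:=\max\bigl(\tfrac12,\ (J/|B_1|)^{1/d}-\tfrac12\sqrt d\,\bigr).
\]
The radius $r_J$ is comparable to $\omega$. The set $\mathcal Z$ of integer points in this ball has at least $J-C\omega^{d-1}$ elements.

\paragraph{Moderate accuracy.}
Assume $C_2\log2J\le\ell\le c_0\omega$, with $C_2$ large and $c_0$ small. There are at least $c\omega^{d-1}$ points $\sigma'\in\Z^{d-1}$ with $|\sigma'|\le r_J/2$. For each of them, the largest integer $h(\sigma')$ with $(h(\sigma'),\sigma')\in\mathcal Z$ is at least $c_1\omega$. Put
\[
\vartheta=\frac{20}\ell\le1,\qquad
p=\Bigl\lfloor\frac{\log(c_1\omega\vartheta)}{3\vartheta}\Bigr\rfloor,\qquad
m_i=\lceil\vartheta^{-1}e^{3\vartheta i}\rceil,\qquad
s_i=m_i-\tfrac14\qquad(1\le i\le p).
\]
Then $p\ge c\ell\log(e\omega/\ell)$ and $m_p\le h(\sigma')$. Each $s_i$ is within a factor $e^\vartheta$ of $\vartheta^{-1}e^{3\vartheta i}$, so $s_{i+1}/s_i\ge e^\vartheta$.

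Consider the plane waves with frequencies in $\mathcal Z$, together with those at the points $(h(\sigma')+\frac12-m_i,\sigma')$. All belong to $\calM_J$. Their number $n$ satisfies
\[
J+c\Phi(J,\ell)\le n\le CJ,
\]
because the deficit $C\omega^{d-1}$ in $\mathcal Z$ is absorbed when $C_2$ is large. Test these waves against the $n$ orthonormal waves with frequencies in $\mathcal Z$ or at $(h(\sigma')+m_j,\sigma')$. The matrix of inner products has entries bounded by $1$ and is block triangular. Its diagonal blocks are the identity on $\mathcal Z$ and, for each $\sigma'$, the matrix $(\pi\ii)^{-1}\mathsf C$ with $\mathsf C_{ij}=1/(s_i+s_j)$. Cauchy's formula reads
\[
(\mathsf C^{-1})_{ij}=\frac{4s_is_j}{s_i+s_j}\,\beta_i\beta_j,\qquad
\beta_i=\prod_{l\ne i}\frac{s_i+s_l}{s_i-s_l},
\]
and
\[
\log|\beta_i|\le2\sum_{l\ge1}\log\coth\frac{l\vartheta}2
\le\frac2\vartheta\int_0^\infty\log\coth\frac x2\,\mathrm dx
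=\frac{\pi^2}{2\vartheta}\le\frac\ell4 .
\]
So the inverse of the whole matrix has norm at most $(2J)^Ce^{\ell/2}$. Bessel's inequality and Proposition~\ref{prop:vol} give $d_{n-1}\ge(2J)^{-C}e^{-\ell/2}>e^{-\ell}$. Hence $n_J(\ell)\ge J+c\Phi(J,\ell)$.

\paragraph{A plane-wave volume.}
For an integer $m\ge1$ consider the multi-indices $\gamma\in\Z_{\ge0}^d$ of degree $|\gamma|\le m$. Their number and total degree are
\[
Q_m=\binom{m+d}d,\qquad S_m=\sum_{|\gamma|\le m}|\gamma|=\frac d{d+1}\,mQ_m .
\]
We claim that in $L^2(\Omega)$, for $0<\tau\le m$,
\begin{equation}\label{eq:plane}
\Bigl\|\bigwedge_{|\gamma|\le m}e^{\ii\tau\gamma\cdot x/m}\Bigr\|\ge(c\tau/m)^{S_m}.
\end{equation}
Put $Z(x)=e^{\ii\tau x/m}$ for $x\in[0,1]$. For $z\in\C$ let $Z(x_z)$ be a nearest point of this arc. Then
\[
|Z(x)-z|\ge\tfrac12|Z(x)-Z(x_z)|\ge c(\tau/m)|x-x_z|,
\]
so $\int_0^1\log|Z-z|\ge\log(c\tau/m)$. By Jensen's inequality, every monic polynomial of degree $j$ in $Z$ has $L^2(0,1)$ norm at least $(c\tau/m)^j$. Replace each monomial $\prod_lZ(x_l)^{\gamma_l}$ by the corresponding product of monic orthogonal polynomials. This change of basis is unitriangular and produces an orthogonal family, which proves \eqref{eq:plane}.

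\paragraph{High accuracy.}
Take $\tau=c\omega$ and $m\ge\omega$, so that the waves in \eqref{eq:plane} belong to $\calM_J$. With $n=Q_m\le2^{dm}$, Proposition~\ref{prop:vol} and $d_j\le1$ give
\[
(c\omega/m)^{mn}\le D_n\le n^n\,d_{\lfloor n/2\rfloor}^{\,n/2},
\qquad\text{hence}\qquad
d_{\lfloor n/2\rfloor}\ge(c_2\omega/m)^{2m}.
\]
Let $\ell\ge K_1\omega$ and $m=\lfloor\min(c_2,\frac14)\,\ell/\log(e\ell/\omega)\rfloor$. The ratio $m/\omega$ is as large as we please when $K_1$ is large, and $(c_2\omega/m)^{2m}>e^{-\ell}$. Thus $n_J(\ell)\ge Q_m/2\ge J+c\Phi(J,\ell)$.

\paragraph{The remaining range.}
For $c_0\omega\le\ell\le K_1\omega$, the quantity $\Phi(J,\ell)$ is comparable to $J$. If $c_0\omega\ge C_2\log2J$, the bound follows from $n_J(\ell)\ge n_J(c_0\omega)$. Only finitely many $J$ fail this condition. For those, $\ell\ge C\log2J$ forces $\ell\ge K_1\omega$ once $C$ is large. This completes the proof of the main theorem.

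\begin{theorem}[Optimal basis size for composites]\label{thm:composite}
For every composite there is a constant $C$ such that
\[
n_J(\ell)\le J+C\,\Phi(J,\ell)\qquad\text{for all }J\ge1,\ \ell\ge1+\log J .
\]
For the homogeneous scalar medium there are $c,C'>0$, depending only on $d$, such that
\[
n_J(\ell)\ge J+c\,\Phi(J,\ell)\qquad\text{for all }J\ge1,\ \ell\ge C'\log2J .
\]
\end{theorem}

For example, an accuracy $J^{-s}$ with fixed $s>0$ costs $J+O(J^{1-1/d}\log^2J)$ vectors in every composite, whatever crossings occur. The total is $(1+o(1))J$ as long as $\ell=o(J^{1/d})$. The homogeneous medium shows that this range cannot be enlarged.

\section{The Exact Rate at Constant Wave Speed}

We now fix $J$ and let $n\to\infty$. Let $f$ be a real periodic $C^2$ function, and consider the scalar media
\begin{equation}\label{eq:family}
\rho=e^{2\theta f},\qquad A=\rho I,\qquad\theta\in\R .
\end{equation}
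The unitary map $\psi\mapsto\sqrt\rho\,\psi$ turns $L$ into $-\Delta+V_\theta$ on unweighted $L^2$, with $V_\theta=\theta\Delta f+\theta^2|\nabla f|^2$. The argument applies equally to $V_\theta=\theta V$ with $V$ real, bounded and periodic. We bound volumes from above for complex $\theta$, and then carry the lower bound \eqref{eq:plane} from $\theta=0$ to almost every real $\theta$.

\subsection{A sharp volume bound}

Let $n=Q_m$. Let $\psi_1,\dots,\psi_n$ be Bloch solutions of $(-\Delta+V)\psi_i=\lambda_i\psi_i$ with real wave vectors. We allow $V$ and the $\lambda_i$ to be complex, and suppose that $|V|$, $|\lambda_i|$ and $\|\psi_i\|_{L^2(\Omega)}$ are at most $K$. We may assume that the $\psi_i$ are independent on $\Omega$.

Repeat the argument of Section~\ref{sec:tail} with $r=|x|$. The real part of the trace identity gives
\[
\sum_i\|\nabla v_i\|^2\le2Kn+s^2X(s).
\]
The oscillator $-\Delta+s^2|x|^2$ has eigenvalues $s(2|\gamma|+d)$. Its energy, summed over $n$ orthonormal functions, is at least the sum of its lowest $n$ eigenvalues. So
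\[
\sum_i\|\nabla v_i\|^2+s^2X(s)\ge2sS_m ,
\]
and therefore $X(s)\ge S_m/s-Kn/s^2$. Integrate over $[1/m,m]$, and use $G_\Omega\le e^{dm}G(m)$ and $\det G(1/m)\le(Cm^{d/2})^n$. The result is
\begin{equation}\label{eq:sharpvol}
\log\|\psi_1\wedge\dots\wedge\psi_n\|\le-S_m\log m+CmQ_m ,
\end{equation}
where the volume is taken in $L^2(\Omega)$ and $C$ depends only on $d$ and $K$.

\subsection{Continuation in the material parameter}

We use Cartan's minimum modulus theorem in the following form. Let $\mathcal U\subset\C$ be open and connected with $0\in\mathcal U$, and let $I\subset\mathcal U$ be compact. Suppose that $F$ is holomorphic on $\mathcal U$, that $|F|\le1$, and that $|F(0)|\ge e^{-B}$. Then for $0<\varepsilon\le\frac12$,
\begin{equation}\label{eq:cartan}
\log|F|\ge-C(\mathcal U,I)\,B\log(1/\varepsilon)
\end{equation}
on $I$, outside discs whose radii sum to at most $\varepsilon$. For a disc this is in~\cite[Lecture~11]{Levin}. The general case follows along a finite chain of discs.

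Fix $I=[-R,R]$. For $\theta\in I$, the lowest eigenvalue of $-\Delta+V_\theta$ on the torus is simple. An isolated simple eigenvalue of an analytic family, and its Riesz projection, continue analytically~\cite[Ch.~VII]{Kato}. By compactness there are a connected complex neighborhood $\mathcal U$ of $I$ and a number $0<\tau\le1$ with the following properties. For real $|\kk|\le\tau$ and $\theta\in\mathcal U$, the operator $-(\nabla+\ii\kk)^2+V_\theta$ on the torus has a rank-one Riesz projection $\mathcal P(\kk,\theta)$ that is holomorphic in $\theta$. The projection and its eigenvalue are uniformly bounded, and for $\theta\in I$ the eigenvalue is $\lambda_1(\kk)$.

With $\kk_\gamma=\tau\gamma/m$, define
\[
\Psi_m(\theta)=\bigwedge_{|\gamma|\le m}e^{\ii\kk_\gamma\cdot x}\,\mathcal P(\kk_\gamma,\theta)1,
\qquad
F_m(\theta)=\frac{\langle\Psi_m(\theta),\Psi_m(0)\rangle}{\|\Psi_m(0)\|}.
\]
The function $F_m$ is holomorphic. By \eqref{eq:sharpvol}, $\log|F_m|\le-S_m\log m+CmQ_m$ on $\mathcal U$. Since $\mathcal P(\kk,0)1=1$, inequality \eqref{eq:plane} gives $\log|F_m(0)|\ge-S_m\log m-CmQ_m$. Divide $F_m$ by its upper bound and apply \eqref{eq:cartan} with $\varepsilon=e^{-\sqrt{\log m}}$, for $m\ge2$. This gives
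\[
\log\|\Psi_m(\theta)\|\ge-S_m\log m-CmQ_m\sqrt{\log m}
\]
for all $\theta\in I$ outside a set of length at most $2e^{-\sqrt{\log m}}$.

These lengths are summable along $m=\lfloor e^{\sqrt j}\rfloor$, $j=1,2,\dots$. By the Borel--Cantelli lemma, almost every $\theta\in I$ satisfies the bound for all large $m$ in this sequence. For such $\theta$, the factors of $\Psi_m(\theta)$ are bounded multiples of elements of $\calM_1\subset\calM_J$. Combining this with \eqref{eq:sharpvol}, the volumes of $\calM_J$ satisfy
\[
-\log D_n\sim S_m\log m\sim\frac{(d!)^{1/d}}{d+1}\,n^{1+1/d}\log n
\]
along the corresponding sequence $n=Q_m$, for every $J$.

\subsection{From volumes to widths}

Put $H(n)=\sum_{j<n}\log(1/d_j)$. Proposition~\ref{prop:vol} gives $H(n)=-\log D_n+O(n\log n)$. The function $H$ is nondecreasing, and the ratios of consecutive terms of our sequence tend to $1$. So $H(n)$ has the asymptotics above for all $n\to\infty$. Since $d_j$ is nonincreasing,
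\[
\frac{H(n)-H(n-h)}h\le\log\frac1{d_n}\le\frac{H(n+h)-H(n)}h .
\]
Take $h=\lfloor\varepsilon n\rfloor$, and let $n\to\infty$ and then $\varepsilon\to0$. As $R$ was arbitrary, we have proved the following.

\begin{theorem}[Exact decay rate]\label{thm:exact}
Let $f$ be real, periodic and $C^2$. For Lebesgue almost every $\theta\in\R$, the medium \eqref{eq:family} satisfies, for every $J\ge1$,
\[
\lim_{n\to\infty}\frac{-\log d_n(\calM_J)}{n^{1/d}\log n}=\frac{(d!)^{1/d}}d .
\]
For each real bounded periodic $V$, the same holds for the Bloch modes of $-\Delta+\theta V$ for almost every $\theta$.
\end{theorem}

In these families the leading rate depends on the dimension alone. Neither the gaps nor the number of bands affects it.

\section{Conclusions}

For scalar composites and accuracies $e^{-\ell}$ with $\ell\ge C\log2J$, the first $J$ bands can be represented with $J+O(\Phi(J,\ell))$ vectors, and the homogeneous medium needs an excess of that order. No spectral gap is required. For $\ell\le J^{1/d}$ the excess scales, up to logarithms, with the surface of the cell measured in wavelengths. The space \eqref{eq:space} that achieves this resembles a Bloch mode synthesis basis: it consists of cut-off clamped modes, functions in a boundary layer, and responses to boundary sources at fixed complex frequencies.

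Several questions remain open. We do not know whether the second logarithm in Theorem~\ref{thm:general} is needed for rough media, or whether the lower bound in Theorem~\ref{thm:composite} holds for every composite. We also do not know whether the exceptional set in Theorem~\ref{thm:exact} is empty, or what the constant is when the wave speed varies. Mesh-independent versions for finite element models, and the Maxwell system, are not treated here.

\appendix
\section{Counting Eigenvalues in a Composite}

We prove \eqref{eq:courant} by the method of Courant~\cite{Courant}. Let $G$ be $\Omega$ or $Y$. The set $\Sigma\cup\partial G$ meets at most $Ch^{1-d}$ closed dyadic cubes of side $h\le1$, uniformly in $t$. Let $h_0$ be the dyadic number in $(1/2\omega,1/\omega]$.

Select the maximal closed dyadic cubes of side at least $h_0$ that lie in $G\setminus\Sigma$. The parent of each meets $\Sigma\cup\partial G$, so at most $Ch^{1-d}$ of them have side $h$. The rest of $G$ is covered by at most $C\omega^{d-1}$ further dyadic cubes of side $h_0$.

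On a selected cube $Q$ of side $h$ the medium is homogeneous. By separation of variables, its Dirichlet and Neumann counting functions both equal $\mathcal W_Qx^{d/2}+O((h\omega)^{d-1})$ for $x\le\mu$. These errors sum to $O(\omega^{d-1})$ at each of the $O(\log2\omega)$ scales. On each remaining cube, the Neumann count is $O(1)$ by comparison with the Laplacian, and the volume term is also $O(1)$. Dirichlet bracketing on the selected cubes bounds $N_G$ from below. Neumann bracketing on all the cubes, after extension by zero, bounds it from above. This gives \eqref{eq:courant}.

\begin{thebibliography}{99}

\bibitem{Shirley} E.~L. Shirley. Optimal basis sets for detailed Brillouin-zone integrations. \emph{Phys. Rev. B}, 54:16464, 1996.

\bibitem{Hussein} M.~I. Hussein. Reduced Bloch mode expansion for periodic media band structure calculations. \emph{Proc. R. Soc. A}, 465:2825--2848, 2009.

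\bibitem{KH} D.~Krattiger and M.~I. Hussein. Bloch mode synthesis: ultrafast methodology for elastic band-structure calculations. \emph{Phys. Rev. E}, 90:063306, 2014.

\bibitem{S} A.~Srivastava. On the optimality of reduced-order models for band structure computations: a Kolmogorov $n$-width perspective. arXiv:2604.04338, 2026.

\bibitem{LW} H.~J. Landau and H.~Widom. Eigenvalue distribution of time and frequency limiting. \emph{J. Math. Anal. Appl.}, 77:469--481, 1980.

\bibitem{KL} A.~Kulikov and M.~Dam Larsen. Sharp estimates for eigenvalues of localization operators with applications to area laws. arXiv:2603.23832, 2026.

\bibitem{BL} I.~Babu\v ska and R.~Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. \emph{Multiscale Model. Simul.}, 9:373--406, 2011.

\bibitem{HMP} M.~Hauck, C.~Ma, and D.~Peterseim. Local approximation of $A$-harmonic functions and the super-localization conjecture. arXiv:2610.25230, 2026.

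\bibitem{LiW} P.~Li and J.~Wang. Counting dimensions of $L$-harmonic functions. \emph{Ann. of Math.}, 152:645--658, 2000.

\bibitem{HMO1} A.~Hannukainen, J.~Malinen, and A.~Ojalammi. Efficient solution of symmetric eigenvalue problems from families of coupled systems. arXiv:1806.07235, 2018.

\bibitem{HMO2} A.~Hannukainen, J.~Malinen, and A.~Ojalammi. Distributed solution of Laplacian eigenvalue problems. arXiv:2006.10427, 2020.

\bibitem{BT} B.~Beckermann and A.~Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38:1227--1248, 2017.

\bibitem{CT} J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34:251--270, 1973.

\bibitem{GK} I.~C. Gohberg and M.~G. Krein. \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}. American Mathematical Society, 1969.

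\bibitem{Levin} B.~Ya. Levin. \emph{Lectures on Entire Functions}. American Mathematical Society, 1996.

\bibitem{Kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1995.

\bibitem{Courant} R.~Courant. \"Uber die Eigenwerte bei den Differentialgleichungen der mathematischen Physik. \emph{Math. Z.}, 7:1--57, 1920.

\end{thebibliography}

\end{document}
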